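# How Much of a Noise Shift Can Pass for a Function Shift? At Most Three Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal mechanism $X=g(h(\mathrm{PA}),\varepsilon)$ can change through its function $h$, its noise law, or both. Seo et al. (2026) point out that a simultaneous shift can look exactly like a function-only shift. For a generalized affine link with Gaussian base noise, they separate the two up to changes of noise location and scale. We ask how far this ambiguity can grow when the link has more parameters. For every real-analytic link and generic values of $h$, the hidden noise shifts lie in countably many families with at most **three** parameters. With no model for the noise, **four** generic parent values determine function and noise up to a symmetry of the link. **Seven** suffice when a parametric outer transformation is also unknown. All three constants are sharp. The results rest on a theorem about maps of the line: composing two analytic families loses at most three dimensions, and the loss always lies in one fixed Lie algebra.

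## 1. Introduction

When the law of a node given its parents differs between two environments, the cause may be a new function or a new noise distribution. Seo et al. (2026) call the task of telling these apart *dissection*. Their framework, FANS, writes a mechanism as $X=g(h(\mathrm{PA}),\varepsilon)$. The link $g$ is invariant, and the parents act through a feature vector $h(\mathrm{PA})\in\mathbb R^k$. If only one component shifts, an independence test shows which. If both shift, part of the noise change may be absorbed into $h$.

Consider a filling machine whose output is $X=\beta_0(\mathrm{PA})+\beta_1(\mathrm{PA})\varepsilon$, where $\mathrm{PA}$ is its setting and $\varepsilon$ describes the raw material. Suppose a new supplier changes the mean and variance of $\varepsilon$. The data can be explained equally well by new coefficients $\beta_0,\beta_1$, that is, by a fault in the machine. Here a link with two parameters hides two parameters of the noise.

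Now replace the affine link by a normalizing flow with a hundred effective parameters. At any one setting, a hundred-parameter family of noise laws fits the data exactly. How much of this freedom can survive when several settings are compared, and how many settings are needed? One would expect both answers to grow with $k$. For smooth links they do, but for analytic links they do not. We prove three results.

First, composing two analytic families of maps of the line loses at most three dimensions (Theorem 3.1). For *tame* families, which include those built from polynomials, exponentials and sigmoids, the loss is at most two.

Second, four generic parent values identify function and noise up to a symmetry of the link. Three suffice for tame links, and seven suffice with an unknown outer transformation (Theorem 3.3). None of these numbers can be lowered.

Third, the noise shifts that can pass for function-only shifts have at most three parameters, and at most two for tame links (Corollary 3.4). In this sense the affine link is already a worst case among tame links.

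### 1.1. Related Work

**Dissecting Mechanism Shifts.** Chen et al. (2023) locate shifts in additive noise models. Seo et al. (2026) treat invertible mechanisms and introduce the set $\mathcal T_g$ of function changes that can be rewritten as noise changes, without bounding its size. Their theorem on simultaneous shifts covers mechanisms $\Psi(\beta_0+\beta_1N)$ with $N$ Gaussian in the base environment. We allow any analytic link and any continuous noise law of full support, but we take $\Psi$ to be known or parametric.

**Indeterminacy between Function and Noise.** An unrestricted mechanism is identified only up to a monotone change of the noise (Matzkin, 2003). Xi & Bloem-Reddy (2023) express the indeterminacies of a generative model as an intersection of two sets of maps, and our equation (3) is a case of their description. The noise-free transition maps in our proofs are the cocycles of Dance & Bloem-Reddy (2024). Additive and location-scale links with an unknown outer transformation are treated by Linton et al. (2008) and Kloodt (2020). These works give no bound that is uniform over links.

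**Counting Experiments.** For $r$ parameters, $2r+1$ experiments suffice in analytic models (Sontag, 2002). For generic parameters of algebraic ODE models, $r+1$ suffice, and the number needed is unbounded (Ovchinnikov et al., 2022). We borrow two ideas from this work: a decreasing sequence of dimensions must stabilize, and one more experiment turns local identification into global identification. Used alone, they give a number of parent values that is linear in $k$.

**Small Product Sets.** The principle that a small product set reveals a group appears in Kneser (1953), in the group configuration theorem (Hrushovski, 1986) and in Elekes & Szabó (2012). For families of maps, the group configuration concerns the extreme case in which composition does not increase dimension at all. Ritt (1922) describes the ambiguity in composing polynomials. Lie's classification bounds the dimension of a *group* of maps of the line by three. Theorem 3.1 extracts such a group from any loss of dimension, however small, between arbitrary analytic families. We know of no earlier statement of it.

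## 2. Preliminaries

Analytic means real-analytic. For an open interval $I$, let $\mathcal V$ be the space of analytic functions on $I$. We regard them as vector fields, with bracket $[u,v]=uv'-u'v$.

**Definition 2.1** (Analytic Family). An analytic family $f=(f_a)_{a\in A}$ is an analytic function on $A\times I$, where $A$ is a connected analytic manifold, such that $f_a'>0$ and all $f_a$ have the same image. Its tangent spaces and dimension are
$$U_a=\{\partial_\xi f_a/f_a':\xi\in T_aA\}\subset\mathcal V,\qquad \dim f=\max_a\dim U_a .$$
The family is *tame* if $A$ is open in a Euclidean space and $f$ is definable in an o-minimal expansion of the real field.

Thus $\dim f$ counts effective parameters and ignores redundant ones. Families built from arithmetic, $\exp$, $\log$, the Gaussian distribution function, composition and inversion are tame (Speissegger, 1999). This includes the sigmoidal transformers of neural autoregressive flows (Huang et al., 2018).

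For any variation $\partial$ of two maps $f$ and $F$, the chain rule gives
$$\partial(f\circ F^{-1})=\Big[f'\cdot\Big(\frac{\partial f}{f'}-\frac{\partial F}{F'}\Big)\Big]\circ F^{-1}.\tag{1}$$

We study one node with known parents, in environments $e\in\{1,2\}$.

**Assumption 2.2.** The node satisfies
$$X^{(e)}=\Psi_\theta\big(g(h^{(e)}(\mathrm{PA}),\varepsilon^{(e)})\big),\qquad \varepsilon^{(e)}\perp \mathrm{PA}.\tag{2}$$
The link $g_h=g(h,\cdot)$ and the outer transformation $\Psi_\theta$ are analytic families of diffeomorphisms of $\mathbb R$. They are indexed by a connected open set $H\subset\mathbb R^k$ and by $\Theta$, and $\dim g\ge1$. Each noise has a continuous, strictly increasing distribution function.

We say that $\Psi$ is *known* if $\Theta$ is a point. The functions $h^{(e)}$ are unrestricted.

Fix parent values $\mathrm{pa}_1,\dots,\mathrm{pa}_m$ in one environment, and put $h_i=h(\mathrm{pa}_i)$. If $F$ is the noise distribution function, the conditional quantile functions are $\Psi_\theta\circ g_{h_i}\circ F^{-1}$. We call $(\theta,h_1,\dots,h_m,F)$ an *explanation* of these $m$ laws. Another tuple, marked by tildes, explains the same laws exactly when
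$$g_{\tilde h_i}=\chi\circ g_{h_i}\circ\psi\quad\text{for all } i,\qquad\text{where } \chi=\Psi_{\tilde\theta}^{-1}\circ\Psi_\theta,\quad \psi=F^{-1}\circ\tilde F.\tag{3}$$

**Definition 2.3** (Symmetry). A pair $(\chi,\psi)$ is a symmetry of the link if $\chi\circ g_h\circ\psi$ belongs to the family $g$ for all $h$ in some nonempty open subset of $H$.

No number of parent values can rule out a symmetry while the features stay in that open set.

## 3. Method

Section 3.1 bounds the dimension lost in a composition. Section 3.2 uses the bound to identify function and noise in one environment. Section 3.3 compares two environments. All proofs are in Appendix B.

### 3.1. Confounding of Function and Noise

Let $(f_a)_{a\in A}$ and $(F_b)_{b\in B}$ be analytic families on $I$, with tangent spaces $U_a$ and $V_b$. By (1), the map $(a,b)\mapsto f_a\circ F_b^{-1}$ has rank $\dim(U_a+V_b)$. The intersection $U_a\cap V_b$ consists of the changes in one factor that the other factor can cancel.

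**Theorem 3.1** (Three-Parameter Bound). *There is a Lie algebra $\mathfrak h\subset\mathcal V$ with $\dim\mathfrak h\le3$, independent of $(a,b)$, such that*
$$U_a\cap V_b\subset\mathfrak h$$
*whenever $\dim(U_a+V_b)$ is maximal, and hence for almost every $(a,b)$. In particular,*
$$\dim(f\circ F^{-1})\ \ge\ \dim f+\dim F-3 .$$
*If $f$ is tame, both statements hold with 2 in place of 3.*

Neither family is assumed to be closed under composition. The intersection may move with $(a,b)$ and need not be closed under brackets, so Lie's classification does not apply to it directly.

*Proof sketch.* Since $a$ and $b$ vary independently, the intersections lie in a fixed finite-dimensional space. Each family has a largest part that stays in such a space, and brackets of vectors from that part stay there too. We use these spaces to map $I$ into a projective variety. Comparing logarithmic derivatives shows that the confounded vector fields have no poles on this variety. They therefore generate a finite-dimensional Lie algebra.

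**Corollary 3.2** (All Alternative Factorizations). *For almost every $(a,b)$, consider the maps $\psi$ such that $f_a\circ\psi$ belongs to $f$ and $F_b\circ\psi$ belongs to $F$. They form a countable union of analytic families of dimension at most $\dim\mathfrak h$.*

For known $\Psi$ this has two readings. Taking $f=g$ and $F$ a parametric family of noise distribution functions, one parent value leaves at most three parameters undetermined. Taking $f=F=g$, two parent values do the same with no model for the noise.

### 3.2. Identification from Finitely Many Parent Values

Define $m$ by the following table.

| Outer transformation | Link | $m$ |
|---|---|---|
| known | tame | 3 |
| known | analytic | 4 |
| unknown, any number of parameters | analytic | 7 |

**Theorem 3.3** (Identification up to Symmetry). *Under Assumption 2.2, the following holds for almost every $(\theta,h_1,\dots,h_m)\in\Theta\times H^m$ and every noise law. For every other explanation of the $m$ conditional laws, the pair $(\chi,\psi)$ in (3) is a symmetry of the link.*

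Only the true parameters are required to be generic. The competing explanation need not be generic or close to the truth. In particular, if the link has no nontrivial symmetry, the noise law is identified.

### 3.3. Dissection of Simultaneous Shifts

Observe $m$ parent values in each environment. The data *admit a function-only explanation* if the two environments have explanations with the same $\tilde\theta$ and the same noise law.

**Corollary 3.4** (Hidden Noise Shifts). *For almost every $\theta$ there is a countable union $\mathcal N$ of analytic families of dimension at most 3 with the following property. For almost all features in the two environments and for all noise laws, if the data admit a function-only explanation, then*
$$\varepsilon^{(2)}\overset{d}{=}\phi(\varepsilon^{(1)})\quad\text{for some }\phi\in\mathcal N .$$
*In any analytic family of noise changes $\phi$ of dimension greater than 3, almost every member lies outside $\mathcal N$. For tame links, 3 can be replaced by 2 throughout.*

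The set $\mathcal N$ depends on neither the features nor the noise laws.

## 4. Examples

### 4.1. The parameter bounds are attained

Consider two Lie groups of diffeomorphisms of $\mathbb R$, with coordinates $(c,\zeta)$ and $c\in\mathbb R$:
$$\Gamma_2:\ x\mapsto c+e^{\zeta}x\quad(\zeta\in\mathbb R),\qquad \Gamma_3:\ x\mapsto c+x+2\arg(1-\zeta e^{-ix})\quad(\zeta\in\mathbb C,\ |\zeta|<1).$$
The first is tame. The second consists of the lifts of the Möbius maps of the circle, and its Lie algebra is $\mathfrak{sl}_2(\mathbb R)$. Taking $f=F=\Gamma_j$ loses exactly $j$ dimensions. Used as a link, $\Gamma_j$ hides every noise change $\phi\in\Gamma_j$.

The hidden parameters need not be location and scale. The link $\mu+s\sinh(\beta_0+\beta_1\operatorname{arsinh}x)$ of Jones & Pewsey (2009) hides the two-parameter family $\phi(x)=\sinh(c_0+c_1\operatorname{arsinh}x)$, which changes skewness and tail weight.

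### 4.2. The numbers of parent values are optimal

**Proposition 4.1** (Sharpness). *For each row of the table there is a model in which, with $m-1$ parent values, the conclusion of Theorem 3.3 fails on a nonempty open set of parameters.*

The links used are curved hypersurfaces in $\Gamma_2$ and $\Gamma_3$; see Appendix B.7.

### 4.3. Smooth links and vector-valued nodes

Take $k+1$ nonzero smooth vector fields $w_i$ on $\mathbb R$ with disjoint compact supports. Let $R(t)$ be the time-one flow of $\sum t_iw_i$. Then $R$ is an injective homomorphism on $\mathbb R^{k+1}$. Put $g_h=R(h,|h|^2)$.

The map $\psi=R(v,v_0)$ satisfies (3) with $\chi=\mathrm{id}$ exactly when $v_0=2h_i\cdot v+|v|^2$ for all $i$. Given $k$ features, any $v\ne0$ orthogonal to their differences yields a solution, and this solution is not a symmetry. So $k$ parent values never suffice. Moreover, $g\circ g^{-1}$ loses $k-1$ dimensions.

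The same calculation applies to the analytic maps $R(t)(x,y)=(x,\,y+\sum t_ix^i)$ of the plane. Our bounds therefore need both analyticity and a scalar node.

## 5. Conclusion

Adding parameters to an analytic link does not make function and noise increasingly confounded. At generic features, at most three noise parameters are hidden, and a fixed number of parent values reduces the ambiguity to the symmetries of the link.

**Limitations and future work.** The results concern population laws and give no sample complexity. They assume a known link family. The exceptional null set can matter: it may contain all configurations in which some feature coordinates are constant across parents. We have not proved the seven-value bound for a fully nonparametric $\Psi$.

## A. Notation and Preliminaries

Manifolds are second countable, and "a.e." refers to Lebesgue measure in charts. The bracket on $\mathcal V^c$ is componentwise. Besides Sard's theorem, we use three published results.

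- **Lie's classification** (Olver, 1995, Chapter 2). A finite-dimensional Lie subalgebra of $\mathcal V$ has dimension at most 3. In dimension 3 it is isomorphic to $\mathfrak{sl}_2(\mathbb R)$.
- **Serre's finiteness theorem** (Hartshorne, 1977, Theorem II.5.19). The global sections of a coherent sheaf on a projective variety, possibly singular, form a finite-dimensional space.
- **O-minimality** (van den Dries, 1998). Sums, products, quotients and derivatives of definable functions are definable. A nonzero definable analytic function on an interval has finitely many zeros.

Let $p$ range over a connected analytic manifold. Let $\Lambda_p$ and $L_p$ be linear maps from the fibre of a finite-rank analytic vector bundle to tuples of functions, jointly analytic in $(p,x)$. We call
$$S_p=L_p(\ker\Lambda_p)$$
a *system*. Tangent spaces of analytic families and constant finite-dimensional spaces are systems. So are sums, intersections and coordinate projections of systems.

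**Lemma A.1** (Zero–One Law). *The rank of $\Lambda_p$ is maximal on an open set of full measure, and there $\ker\Lambda_p$ is an analytic bundle. The dimension of $S_p$ is a.e. constant. For a finite-dimensional space $Q$, the inclusion $S_p\subset Q$ holds a.e. or fails a.e. In the first case it holds wherever $\Lambda_p$ has maximal rank.*

*Proof.* The rank is the size of the largest nonzero minor obtained by evaluating at finitely many points $x$. These minors are analytic in $p$, and a nonzero analytic function has a null zero set. This gives the first claim.

The second follows from $\dim S_p=\operatorname{rank}(\Lambda_p,L_p)-\operatorname{rank}\Lambda_p$. The third follows by comparing $\dim S_p$ with $\dim(S_p\cap Q)$. For the last, apply $L_p$ to a local frame of the kernel and use that $Q$ is closed under pointwise limits. ∎

If a system lies in a fixed finite-dimensional space, there is a smallest subspace containing $S_p$ for a.e. $p$. We denote it by $\langle S\rangle$. By Lemma A.1, for each proper subspace $Q\subsetneq\langle S\rangle$ we have $S_p\not\subset Q$ a.e.

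**Lemma A.2** (Fibres).

*(i) The common zero set of any collection of analytic functions on an analytic manifold is a countable union of connected analytic submanifolds.*

*(ii) Let $\Phi(p)$ be a tuple of functions, jointly analytic in $(p,x)$. For a.e. $p$ and every $\tilde p$ with $\Phi(\tilde p)=\Phi(p)$, there is an analytic map $\sigma$ near $p$ with $\sigma(p)=\tilde p$ and $\Phi\circ\sigma=\Phi$. In particular, the rank of $\Phi$ at $\tilde p$ is at least its rank at $p$.*

*Proof.* (i) Use induction on the dimension, working in countably many connected charts. If all the functions vanish on a chart, there is nothing to prove. Otherwise pick a nonzero one, $\varphi$. Each of its zeros has finite order, so it lies on one of the countably many hypersurfaces $\{\partial^\gamma\varphi=0,\ d\partial^\gamma\varphi\ne0\}$. Apply the induction hypothesis to these.

(ii) Decompose $\{(p,\tilde p):\Phi(p)=\Phi(\tilde p)\}$ by (i). By Sard's theorem, a.e. $p$ is a regular value of the first projection on every piece. A local section through $(p,\tilde p)$ gives $\sigma$. ∎

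## B. Proofs

### B.1. A finite-dimensional core

**Lemma B.1** (Core). *Let $K_a\subset\mathcal V^c$, $a\in A$, be subspaces whose dimensions are a.e. bounded by a constant. Suppose that for every finite-dimensional $Q$, the intersection $K_a\cap Q$ is a system and*
$$[K_a\cap Q,\,K_a\cap Q]\subset K_a+Q\quad\text{for a.e. }a.\tag{4}$$
*Then there is a finite-dimensional $E$ such that, with $C_a=K_a\cap E$:*

1. *for each finite-dimensional $Q$, we have $K_a\cap Q\subset E$ for a.e. $a$;*
2. *$\langle C\rangle=E$;*
3. *$[C_a,C_a]\subset E$ for a.e. $a$.*

*Proof.* The a.e. value of $\dim(K_a\cap E)$ is bounded independently of $E$. Among the finite-dimensional spaces $E$ that maximize it, choose one of least dimension. Maximality gives $K_a\cap(E+Q)=K_a\cap E$ a.e., which proves 1. Minimality gives 2.

For 3, put $Q=E+[E,E]$. By (4) and 1, for a.e. $a$,
$$[C_a,C_a]\subset(K_a+E)\cap Q=(K_a\cap Q)+E\subset E.\qquad∎$$

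### B.2. From cores to a Lie algebra

**Lemma B.2** (No Poles). *Let $\mathfrak u_a$, $\mathfrak v_b$ and $W_{ab}\subset\mathfrak u_a\cap\mathfrak v_b$ be systems over $A$, $B$ and $A\times B$, all inside a finite-dimensional subspace of $\mathcal V$. Put $E_1=\langle\mathfrak u\rangle$, $E_2=\langle\mathfrak v\rangle$ and $E_3=\langle W\rangle$. Suppose that*
$$[\mathfrak u_a,\mathfrak u_a]\subset E_1,\qquad[\mathfrak v_b,\mathfrak v_b]\subset E_2\qquad\text{a.e.}\tag{5}$$
*Then $E_3$ generates a Lie algebra of dimension at most 3.*

*Proof.* We may assume $\dim E_3\ge2$. Note that $E_3\subset E_1\cap E_2$.

*Step 1: a projective variety.* Let $\mathcal M$ be the fraction field of the complex-valued analytic functions on $I$. Bases of $E_1,E_2,E_3$ define a map from $I$, minus a discrete set, to a product of three complex projective spaces. Let $Y$ be the Zariski closure of its image. The analytic functions on $I$ form an integral domain, so $Y$ is irreducible. Its function field is the subfield of $\mathcal M$ generated by ratios of two elements of the same $E_j$.

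Fix $y\in Y$, with local ring $\mathcal O\subset\mathcal M$. An element of $E_j$ is a linear form on the $j$th projective factor. Call it a *$j$-generator* if it does not vanish at $y$. The remaining elements form a proper subspace of $E_j$. If $e_j$ is a $j$-generator for each $j$, then
$$\mathcal O\text{ is a localization of }\ \mathbb C[E_1/e_1,\ E_2/e_2,\ E_3/e_3].\tag{6}$$

Fix a 3-generator $w_*$, and let $\delta=w_*\,d/dx$, a derivation of $\mathcal M$. We will show that $\delta\mathcal O\subset\mathcal O$. For nonzero $\varphi\in\mathcal M$, write $\ell(\varphi)=\delta\varphi/\varphi$.

*Step 2: a common class of logarithmic derivatives.* Call $(a,b)$ *admissible* if (5) holds at $(a,b)$, and the spaces $\mathfrak u_a,\mathfrak v_b,W_{ab}$ lie in $E_1,E_2,E_3$ and contain a 1-, 2- and 3-generator respectively. By Lemma A.1, a.e. pair is admissible.

For an admissible pair, take any such generators $u\in\mathfrak u_a$, $v\in\mathfrak v_b$ and $w\in W_{ab}$. Since $u,w\in\mathfrak u_a$, we have $[u,w]\in E_1$. By (6),
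$$\ell(w)-\ell(u)=\frac{w_*}{w}\cdot\frac{[u,w]}{u}\in\mathcal O .$$
Likewise $\ell(w)-\ell(v)\in\mathcal O$. So $\ell$ sends all these generators to a single class $\kappa(a,b)\in\mathcal M/\mathcal O$.

This class can be computed from $u$, so it depends only on $a$. It can also be computed from $v$, so it depends only on $b$. By Fubini's theorem, choose $b_0$ such that $(a,b_0)$ is admissible for a.e. $a$. Then, for a.e. $(a,b)$, the class $\kappa(a,b)=\kappa(a,b_0)$ is the class $\kappa$ determined by $b_0$.

*Step 3: regularity at $y$.* A subspace that contains a generator is spanned by its generators. Hence the span of the 1-generators $u$ with $\ell(u)\in\kappa$ contains $\mathfrak u_a$ for a.e. $a$, and so equals $E_1$. The same holds for $E_2$ and $E_3$.

Thus each $E_j$ has a basis $e_{j0},e_{j1},\dots$ of $j$-generators with $\ell(e_{ji})\in\kappa$. It follows that
$$\delta\Big(\frac{e_{ji}}{e_{j0}}\Big)=\frac{e_{ji}}{e_{j0}}\big(\ell(e_{ji})-\ell(e_{j0})\big)\in\mathcal O .$$
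By (6) and the quotient rule, $\delta\mathcal O\subset\mathcal O$. For every $w\in E_3$ we have $w/w_*\in\mathcal O$, so $w\,d/dx$ also preserves $\mathcal O$.

*Step 4: finiteness.* The point $y$ was arbitrary. So $E_3$ lies in the Lie algebra $\mathfrak d$ of all $v\in\mathcal V$ for which $v\,d/dx$ preserves every local ring of $Y$. Each such $v$ defines a global section of the coherent sheaf of derivations of $\mathcal O_Y$. This assignment is linear. It is injective because the function field contains a nonconstant ratio of elements of $E_3$. By Serre's theorem $\dim\mathfrak d<\infty$, and by Lie's classification $\dim\mathfrak d\le3$. ∎

### B.3. Proof of Theorem 3.1 and Corollary 3.2

**The general bound.** We first check (4) for $K_a=U_a$. The space $U_a\cap Q$ is the projection to $Q$ of the kernel of
$$T_aA\times Q\ni(\xi,w)\longmapsto\partial_\xi f_a+wf_a' .$$
Near a point of maximal rank, extend two elements of this kernel to analytic sections $(\Xi_j,w_j)$, $j=1,2$. The vector fields $\Xi_j+w_j\partial_x$ on $A\times I$ annihilate $f$. So does their bracket,
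$$[\Xi_1,\Xi_2]+\big([w_1,w_2]+\Xi_1w_2-\Xi_2w_1\big)\partial_x .\tag{7}$$
The coefficient of $\partial_x$ therefore lies in $U_a$. The terms $\Xi_1w_2$ and $\Xi_2w_1$ are derivatives of $Q$-valued functions of $a$, so they lie in $Q$. This proves (4), and the same argument applies to $V_b$.

Lemma B.1 gives cores $\mathfrak u_a=U_a\cap E_1$ and $\mathfrak v_b=V_b\cap E_2$. For each fixed $b$, its first property with $Q=V_b$ gives $U_a\cap V_b\subset E_1$ for a.e. $a$. By symmetry and Fubini's theorem,
$$U_a\cap V_b=\mathfrak u_a\cap\mathfrak v_b=:W_{ab}\quad\text{for a.e. }(a,b).$$
Let $\mathfrak h$ be the Lie algebra generated by $E_3=\langle W\rangle$. Lemma B.2 gives $\dim\mathfrak h\le3$.

The system $U_a\cap V_b$ is defined by $\Lambda(\xi,\eta)=\partial_\xi f_a/f_a'-\partial_\eta F_b/F_b'$, which has rank $\dim(U_a+V_b)$. By Lemma A.1, it lies in $\mathfrak h$ wherever this rank is maximal. The dimension inequality now follows from (1).

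**The tame bound.** Suppose that $f$ is tame and $\dim\mathfrak h=3$. Then $\mathfrak h\cong\mathfrak{sl}_2(\mathbb R)$ has a basis with
$$[e_0,e_1]=-e_2,\qquad[e_0,e_2]=e_1,\qquad[e_1,e_2]=e_0 .$$
Any three functions satisfy $e_0[e_1,e_2]+e_1[e_2,e_0]+e_2[e_0,e_1]=0$. Hence $e_0^2=e_1^2+e_2^2$.

If $e_0$ had a zero of order $r\ge1$, then $e_1$ and $e_2$ would vanish there to order at least $r$. Their bracket $e_0$ would vanish to order at least $2r$, which is impossible. So we can write $e_1=e_0\cos D$ and $e_2=e_0\sin D$ with $D$ analytic. The last bracket relation gives $e_0D'=1$. In the coordinate $t=D(x)$, the three vector fields are $1,\cos t,\sin t$.

The algebra $\mathfrak h$ is generated by elements of the spaces $U_a$, so $e_1$ is definable and has finitely many zeros. Thus $D(I)$ is bounded. Let $t_*$ be one of its endpoints.

Take $(a,b)$ of maximal rank and $w\in U_a\cap V_b$. Integrating a local section of $\ker\Lambda$ gives a path $(a_\tau,b_\tau)$, $|\tau|<\tau_0$, through $(a,b)$, with
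$$w_\tau:=\partial_\tau f_{a_\tau}/f_{a_\tau}'\in\mathfrak h,\qquad w_0=w.$$
For every $x\in I$, the curve $x_\tau=f_{a_\tau}^{-1}(f_a(x))$ solves $\dot x_\tau=-w_\tau(x_\tau)$ and stays in $I$ for all $|\tau|<\tau_0$.

In the coordinate $t$, the field $w_\tau$ is a trigonometric polynomial whose coefficients are continuous in $\tau$. If $w$ were nonzero at $t_*$, solutions starting close to $t_*$ would cross it in one of the two time directions. So $w$ vanishes at $t_*$. Hence $E_3$ lies in the two-dimensional subalgebra of fields vanishing at $t_*$, contradicting that it generates $\mathfrak h$. ∎

**Proof of Corollary 3.2.** Let $\Phi(a,b)=f_a\circ F_b^{-1}$. Take a point $(a,b)$ of maximal rank that satisfies Lemma A.2(ii). Then every point $(\tilde a,\tilde b)$ of its fibre has maximal rank. The maps in question are exactly $\psi=f_a^{-1}\circ f_{\tilde a}$ for such points. Decompose the fibre by Lemma A.2(i). Along each piece, (1) gives
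$$\partial\psi/\psi'=\partial f_{\tilde a}/f_{\tilde a}'\in U_{\tilde a}\cap V_{\tilde b}\subset\mathfrak h.\qquad∎$$

### B.4. First-order ambiguity

From now on $I=\mathbb R$. Let $U_h$ and $T_\theta$ be the tangent spaces of $g$ and $\Psi$, and let $d=\dim g$. Call $h$ *regular* if $\dim U_h=d$. Write $g_h^*z=(z\circ g_h)/g_h'$, and define
$$K(h)=\{(z,w)\in\mathcal V^2:\ w-g_h^*z\in U_h\}.$$

For $p=(\theta,h_1,\dots,h_n)$, put $f_i=\Psi_\theta\circ g_{h_i}$ and
$$\Phi_n(p)=(f_i\circ f_j^{-1})_{i,j\le n}.$$
These maps are determined by the conditional laws.

A tangent vector at $p$ gives $z=\partial\Psi_\theta/\Psi_\theta'\in T_\theta$ and $u_i=\partial g_{h_i}/g_{h_i}'\in U_{h_i}$, with $\partial f_i/f_i'=g_{h_i}^*z+u_i$. By (1), the vector lies in $\ker d\Phi_n$ exactly when these $n$ fields have a common value $w$. The resulting pairs $(z,w)$ form the system
$$N_n(p)=(T_\theta\times\mathcal V)\cap K(h_1)\cap\dots\cap K(h_n).$$
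Since $(z,w)$ determines all the $u_i$,
$$\operatorname{rank}_p\Phi_n=\dim T_\theta+\sum_i\dim U_{h_i}-\dim N_n(p).\tag{8}$$

**Lemma B.3** (First-Order Symmetries). *Let $n=m-1$. There is a subspace $\mathfrak s\subset\mathcal V^2$ with $\dim\mathfrak s\le n$ such that:*

- *$\mathfrak s\subset K(h)$ for every regular $h$;*
- *$N_n(p)\subset\mathfrak s$ wherever $\Phi_n$ has maximal rank.*

*Proof.* We first find a fixed space $\mathfrak k$ with $\dim\mathfrak k\le n$ that contains $N_n(p)$ for a.e. $p$. If $\Psi$ is known, then $T_\theta=0$, and Theorem 3.1 with $f=F=g$ gives $\mathfrak k=0\times\mathfrak h$.

Steps 1 and 2 treat unknown $\Psi$, where $n=6$. For $a=(h_1,h_2,h_3)$, put $K_a=K(h_1)\cap K(h_2)\cap K(h_3)$.

*Step 1: $\dim K_a\le3k+1$ for a.e. $a$.* Map $K_a$ to $\prod_iU_{h_i}$ by $(z,w)\mapsto(w-g_{h_i}^*z)_i$. An element of the kernel is determined by $z$, and $z$ is invariant under $\phi_j=g_{h_j}\circ g_{h_1}^{-1}$ for $j=2,3$.

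Suppose there are two independent such fields. Their ratio $\rho$ is a nonconstant meromorphic function, invariant under the group $G$ generated by $\phi_2$ and $\phi_3$. On a short interval to the right of any point, $\rho$ is injective. So an element of $G$ with a fixed point is the identity on an interval, and hence everywhere.

Orbits of $G$ lie in level sets of $\rho$, so they are closed and discrete. Thus $G$ embeds in the group of order-preserving bijections of a closed discrete subset of $\mathbb R$, which is cyclic. It follows that $\phi_2^{\,r}=\phi_3^{\,s}$ for some integers $(r,s)\ne(0,0)$.

Each such relation holds either on a null set of $a$ or identically. Suppose it holds identically, say with $r\ne0$. Setting $h_3=h_1$ gives $\phi_2^{\,r}=\mathrm{id}$. Since $\phi_2$ is increasing, $\phi_2=\mathrm{id}$ for all $h_1,h_2$, contradicting $d\ge1$. So the kernel has dimension at most 1 a.e.

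*Step 2: two Lie algebras.* For finite-dimensional $Q\subset\mathcal V^2$, the space $K_a\cap Q$ is the projection to $Q$ of the kernel of
$$(\xi,z,w)\longmapsto\big(\partial_{\xi_i}g_{h_i}+wg_{h_i}'-z\circ g_{h_i}\big)_{i\le3}.$$
A triple $(\Xi,z,w)$ is a section of this kernel exactly when each diffeomorphism $(a,x)\mapsto(a,g_{h_i}(x))$ carries $\Xi+w\partial_x$ to $\Xi+z\partial_x$. Diffeomorphisms preserve brackets. So, by (7), two sections $(\Xi_j,c_j)$ with $c_j=(z_j,w_j)$ satisfy
$$[c_1,c_2]+\Xi_1c_2-\Xi_2c_1\in K_a .$$
This proves (4). Let $C_a=K_a\cap E$ be the core given by Lemma B.1.

For each coordinate projection $\pi:\mathcal V^2\to\mathcal V$, apply Lemma B.2 to $\pi C_a$, $\pi C_b$ and $\pi(C_a\cap C_b)$. Its hypotheses hold because $\pi$ preserves brackets and $\langle\pi C\rangle=\pi E$. We obtain
$$C_a\cap C_b\subset\mathfrak h_1\times\mathfrak h_2=:\mathfrak k\quad\text{a.e.},\qquad\dim\mathfrak k\le6.$$
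For a.e. $b$, the space $K_b$ is finite-dimensional, so $K_a\cap K_b\subset E$ for a.e. $a$. Hence $N_6(\theta,a,b)\subset C_a\cap C_b\subset\mathfrak k$ a.e.

*Step 3: stabilization, in all three cases.* Let $\mathfrak s$ consist of the elements of $\mathfrak k$ that lie in $K(h)$ for a.e. $h$. For $(z,w)\in\mathfrak s$, the space $U_h+\mathbb R(w-g_h^*z)$ has dimension $d$ a.e., and so at most $d$ everywhere. Thus $\mathfrak s\subset K(h)$ for regular $h$.

Let $t_j$ be the a.e. dimension of $\mathfrak k\cap K(h_1)\cap\dots\cap K(h_j)$. Since $n\ge t_0\ge\dots\ge t_{n+1}\ge0$, we have $t_j=t_{j+1}$ for some $j\le n$. By Fubini's theorem, for a.e. $(h_1,\dots,h_j)$ this intersection lies in $K(h)$ for a.e. $h$, and hence in $\mathfrak s$. So $N_n(p)\subset\mathfrak s$ a.e. Lemma A.1 extends the inclusion to all points of maximal rank. ∎

### B.5. Proof of Theorem 3.3

Let $n=m-1$. Call $p\in\Theta\times H^m$ *good* if:

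- it satisfies Lemma A.2(ii) for $\Phi_m$;
- $\Phi_m$ has maximal rank at $p$;
- $\Phi_n$ has maximal rank at each tuple obtained from $p$ by deleting one feature.

Almost every $p$ is good. Let $p$ be good, and let $\tilde p=(\tilde\theta,\tilde h_1,\dots,\tilde h_m)$ come from another explanation. Then $\Phi_m(\tilde p)=\Phi_m(p)$ and $\psi=f_1^{-1}\circ\tilde f_1$. Take $\sigma$ from Lemma A.2(ii). Since $\Phi_m\circ\sigma=\Phi_m$, all the ranks listed above are also maximal at $\sigma(q)$ for every $q$ near $p$.

*Step 1: some $\tilde h_i$ is regular.* By (8) and Lemma B.3, the maximal rank of $\Phi_m$ is at least $\dim\Psi+md-n$. Its rank at $\tilde p$ is at most $\dim\Psi+\sum_i\dim U_{\tilde h_i}$. Therefore
$$\sum_{i=1}^m\big(d-\dim U_{\tilde h_i}\big)\le n<m .$$
After relabeling, we may assume that $\tilde h_m$ is regular.

Near $\tilde h_m$, choose $d$ coordinate directions that give a basis of $U_h$. Since $\mathfrak s\subset K(h)$ there, Cramer's rule gives analytic vector fields $\Xi_{z,w}$, linear in $(z,w)\in\mathfrak s$, with
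$$\partial_{\Xi_{z,w}}g_h/g_h'=w-g_h^*z .\tag{9}$$

*Step 2: move one feature.* For small $v\in\mathbb R^k$ and $\tau\in[0,1]$, let $p_\tau$ be $p$ with $h_m$ replaced by $h_m+\tau v$. Write $\sigma(p_\tau)=(\tilde\theta_\tau,\tilde h_{1,\tau},\dots,\tilde h_{m,\tau})$, with corresponding maps $\tilde f_{i,\tau}$.

After deleting the last feature, this path stays in one fibre of $\Phi_n$ and passes through points of maximal rank. By Lemma B.3,
$$(z_\tau,w_\tau):=\Big(\frac{\partial_\tau\Psi_{\tilde\theta_\tau}}{\Psi_{\tilde\theta_\tau}'},\ \frac{\partial_\tau\tilde f_{1,\tau}}{\tilde f_{1,\tau}'}\Big)\in\mathfrak s .$$
This element of $\mathfrak s$ is continuous in $\tau$ and has size $O(|v|)$.

*Step 3: undo the drift.* For small $v$, the equation
$$\dot\eta_\tau=\Xi_{z_\tau,w_\tau}(\eta_\tau),\qquad\eta_1=\tilde h_{m,1},$$
has a solution on $[0,1]$ near $\tilde h_m$. Put $G_\tau=\Psi_{\tilde\theta_\tau}\circ g_{\eta_\tau}$. By (9), $\partial_\tau G_\tau/G_\tau'=w_\tau$. By (1), the map $G_\tau\circ\tilde f_{1,\tau}^{-1}$ is therefore constant in $\tau$. Comparing $\tau=0$ with $\tau=1$ gives
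$$\Psi_{\tilde\theta}\circ g_{\eta_0}\circ\tilde f_1^{-1}=\tilde f_{m,1}\circ\tilde f_{1,1}^{-1}=\Psi_\theta\circ g_{h_m+v}\circ f_1^{-1}.$$
That is, $\chi\circ g_{h_m+v}\circ\psi=g_{\eta_0}$. This holds for every small $v$, so $(\chi,\psi)$ is a symmetry. ∎

### B.6. Proof of Corollary 3.4

For a.e. $\theta$, the point $(\theta,t)$ is good for a.e. $t\in H^m$. Fix such a $\theta$, and a countable dense set $\mathcal D$ of such tuples $t$. For $t_1,t_2\in\mathcal D$, consider the set of $(\tilde\theta,\tilde t_1,\tilde t_2)$ with
$$\Phi_m(\tilde\theta,\tilde t_e)=\Phi_m(\theta,t_e),\qquad e=1,2.\tag{10}$$
Decompose it by Lemma A.2(i). On each piece define
$$\psi_e=(\Psi_\theta\circ g_{t_{e,1}})^{-1}\circ\Psi_{\tilde\theta}\circ g_{\tilde t_{e,1}},$$
where $t_{e,1}$ is the first feature of $t_e$. Let $\mathcal N$ be the union of the resulting countably many analytic families $\psi_2\circ\psi_1^{-1}$.

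*Dimension.* As in B.5, the relevant ranks are maximal at each $(\tilde\theta,\tilde t_e)$. So a tangent vector to a piece gives pairs $(z,w_1),(z,w_2)\in\mathfrak s$, with the same $z$ and with $w_e=\partial\psi_e/\psi_e'$. Then $(0,w_2-w_1)\in\mathfrak s$, so $w_2-w_1\in U_h$ for every regular $h$. Hence $w_2-w_1$ lies in the algebra $\mathfrak h$ of Theorem 3.1 for $f=F=g$. By (1), each family has dimension at most $\dim\mathfrak h$.

*Membership.* Suppose the true parameters are good in both environments, with noise distribution functions $F_1,F_2$. Suppose a function-only explanation uses $\tilde\theta$ and $\tilde F$. By Theorem 3.3, both pairs $(\chi,F_e^{-1}\circ\tilde F)$ are symmetries. Choose $t_e\in\mathcal D$ with all entries in the open set of the $e$th symmetry. Then (10) holds for some $\tilde t_e$, with $\psi_e=F_e^{-1}\circ\tilde F$. So
$$\phi=F_2^{-1}\circ F_1=\psi_2\circ\psi_1^{-1}\in\mathcal N,\qquad \varepsilon^{(2)}\overset d=\phi(\varepsilon^{(1)}).$$

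*Larger families.* Let $(\phi_\lambda)$ have dimension greater than $\dim\mathfrak h$, and let $(\nu_s)$ be one of the families in $\mathcal N$. Decompose $\{(\lambda,s):\phi_\lambda=\nu_s\}$ by Lemma A.2(i). The projection to $\lambda$ is nowhere a submersion on any piece, since a local section would give $\dim\phi\le\dim\nu$. By Sard's theorem its image is null. ∎

### B.7. Proof of Proposition 4.1

For the three rows of the table, take the following actions of a group $G$ on a group $\Gamma$:

1. $G=\Gamma_2$ acts on $\Gamma=\Gamma_2$ by right composition.
2. $G=\Gamma_3$ acts on $\Gamma=\Gamma_3$ by right composition.
3. $G=\Gamma_3\times\Gamma_3$ acts on $\Gamma=\Gamma_3$ from both sides, and the family $\Psi$ is $\Gamma_3$.

In each case $\dim G=n=m-1$. Every nonzero element of the Lie algebra of $G$ induces a nonzero analytic vector field on $\Gamma$. In the third case this holds because $\mathfrak{sl}_2$ has trivial centre.

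Let $s_0\in G$ be right composition with $x\mapsto ex$ in $\Gamma_2$, or with $x\mapsto x+\pi$ in $\Gamma_3$. It sends $\zeta$ to $\zeta+1$ or to $-\zeta$, respectively.

Choose points $q_1,\dots,q_n\in\Gamma$ and hyperplanes $\Pi_i\subset T_{q_i}\Gamma$ transverse to $\partial_c$, such that no nonzero induced field is tangent to all the $\Pi_i$. This can be done one index at a time: take a surviving field, a point where it is nonzero, and a hyperplane containing neither its value nor $\partial_c$. Each point may be chosen from a dense open set. So we can also arrange that the $2n$ points $q_i$ and $s_0^{-1}q_i$ have distinct $\zeta$-coordinates.

By Hermite interpolation, there is a real polynomial $P$ whose graph $M=\{c=P(\zeta)\}$ has these properties:

- it passes through all $2n$ points;
- its tangent space at $q_i$ is $\Pi_i$;
- it is not tangent to $s_0M$ at $q_1$.

Use $M$ as the link, with feature $h=\zeta$. In the first row this link is tame.

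Let $\zeta_i^0$ be the $\zeta$-coordinate of $s_0^{-1}q_i$. By the choice of the $\Pi_i$, the $n$ equations $s\cdot g_{\zeta_i}\in M$ have an invertible derivative in $s$ at $(s_0,\zeta^0)$. By the implicit function theorem, every tuple $(\zeta_i)$ near $(\zeta_i^0)$ has a solution $s$ near $s_0$. Write $s=(\chi,\psi)$. Then $\Psi_{\tilde\theta}=\Psi_\theta\circ\chi^{-1}$ and $\tilde F=F\circ\psi$ give a second explanation.

By continuity, $sM$ is not tangent to $M$ at $s\cdot g_{\zeta_1}$. If $s$ were a symmetry, the analytic function $c-P(\zeta)$ would vanish on an open subset of the connected manifold $sM$, and hence on all of it. Then $sM\subset M$, a contradiction. ∎
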